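# How Often Must a Safe Optimizer Measure Its Constraint?

Claude

*Autonomous unpublished manuscript*

## Abstract

The safe primal-dual methods of Usmanova and Levy (2025) work mostly with gradients and measure the value of their single smooth constraint only once per dual step. We determine how far these measurements can be reduced. Suppose a method has exact gradients, may read the constraint value $V\ge1$ times, and must keep all queries feasible and succeed with probability $1-\delta$, where $0\le\delta\le1/10$. For non-convex problems with a regular boundary, the optimal dimension-free number of queries for an $\varepsilon$-KKT point is

$$\Theta\Big(\varepsilon^{-2}\Big(1+\min\Big\{\frac1{V\varepsilon},\Big(\frac{\ln(1/\delta)}{V}\Big)^{1/3}\Big\}\Big)\Big).$$

Thus a method that is certainly safe needs order $1/\varepsilon$ readings to reach the rate $\varepsilon^{-2}$, whereas one reading suffices at any fixed positive risk. For strongly convex problems and fixed $V$, the optimal number is $\Theta(\min\{E,E^{2/3}\ln^{1/3}(1/\delta)\})$, where $E=\varepsilon^{-1/(2^V-1)}$. The lower bounds cover all randomized methods, even when objective values are available.

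## 1 Introduction

**Motivation.** In safe optimization, one minimizes an unknown function $f$ without ever querying a point at which an unknown constraint $g(x)\le0$ fails. Gradients show where to move. The value of $g$ shows how much room is left. The latter can be the expensive piece of information: under noise of level $\sigma$, learning it to accuracy $\varepsilon$ takes about $\sigma^2/\varepsilon^2$ samples. We call one measurement of this value a *reading*.

**Existing work.** SafeOpt (Sui et al., 2015) and the log barrier method (Usmanova et al., 2024) measure the constraint at every iterate. So do the feasible first-order methods of Auslender et al. (2010), Boob et al. (2025) and Sharifi et al. (2026). Methods of this last type attain $O(\varepsilon^{-2})$ iterations on non-convex problems. Objective-function-free methods (Bellavia et al., 2026) drop the values of $f$, but still evaluate the constraints.

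Usmanova and Levy (2025) separate the two kinds of information. Their strongly convex method, SCSA, minimizes a Lagrangian inside a safety ball and needs the value of $g$ at only $O(\log\frac1\varepsilon)$ points. Their non-convex method, SafePD, needs it at $\tilde O(\varepsilon^{-2})$ points. For exact feedback, they state query complexities $O(\log^2\frac1\varepsilon)$ and $O(\varepsilon^{-4})$, respectively.

The closest results on scarce function values are one-dimensional. Brent (1976) finds zeros using one value and several derivatives per iteration. Chewi et al. (2023) show that values and randomness both help in finding stationary points on the line. Integrating a Lipschitz function from $n$ evaluations has optimal error of order $\min\{n^{-1},n^{-3/2}\sqrt{\ln(1/\delta)}\}$ (Bakhvalov, 1959; Kunsch and Rudolf, 2019). Our strongly convex lower bound with $V=1$ is essentially this integration bound.

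**Research motivation.** SCSA suggests treating readings as a resource of their own. *How many gradient queries does a safe method need if it is allowed only $V$ readings?* We know of no earlier bounds for this trade-off.

**Challenge in proving lower bounds.** Between readings, a method can estimate $g$ by integrating $\nabla g$ along its path, as in navigation by dead reckoning. An integration lower bound does not by itself limit such a method. It could travel deep inside the feasible set, where rough estimates suffice, and save its readings for the final approach. Our non-convex construction prevents this. Each new descent direction is hidden behind a *gate* that opens only within $O(\varepsilon)$ of the boundary, and successive gates are far apart.

**Our contribution.** We determine the trade-off in two regimes.

- For strongly convex problems, the bounds match up to constants for each fixed $V$ (Theorem 7). The readings of SCSA can be reduced to $\log_2\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}+O(1)$ while keeping its query bound, and no further (Corollary 8).
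- For non-convex problems with a regular boundary, the bounds match up to constants simultaneously in $\varepsilon$, $V$ and $\delta$ (Theorem 11).

We do not determine the trade-off for general convex problems, for several constraints, or for noisy gradients. For noisy non-convex problems we give an upper bound with a single reading (Corollary 12).

**Table 1.** Query complexity with exact feedback and one smooth constraint.

| Problem | Source | Readings | Queries |
|---|---|---|---|
| Str-cvx | SCSA | $O(\log\frac1\varepsilon)$ | $O(\log^2\frac1\varepsilon)$ |
| Str-cvx | Theorem 7, $\delta=0$ | fixed $V$ | $\Theta(\varepsilon^{-1/(2^V-1)})$ |
| Str-cvx | Theorem 7, $\delta=1/10$ | fixed $V$ | $\Theta(\varepsilon^{-2/(3(2^V-1))})$ |
| Non-cvx | SafePD | $\tilde O(\varepsilon^{-2})$ | $O(\varepsilon^{-4})$ |
| Non-cvx | Theorem 11, $\delta=0$ | any $V$ | $\Theta(\varepsilon^{-2}+\varepsilon^{-3}/V)$ |
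| Non-cvx | Theorem 11, $\delta=1/10$ | any $V$ | $\Theta(\varepsilon^{-2})$ |

## 2 Problem Formulation

We consider

$$\min_{x\in\mathbb R^d}f(x)\quad\text{s.t.}\quad g(x)\le0,$$

with feasible set $\mathcal X$ and Lagrangian $\mathcal L(x,\lambda)=f(x)+\lambda g(x)$. Norms are Euclidean, and $t_+=\max\{t,0\}$.

**Feedback.** A *query* at $x$ returns $f(x)$, $\nabla f(x)$ and $\nabla g(x)$. The method may designate a query in advance as a *reading*, in which case it also receives $g(x)$. The first query is a reading at the starting point $x_0$. Our algorithms never use the values of $f$.

**Assumptions.** The method knows the parameters in all our assumptions. The next two hold throughout.

**Assumption 1.** $\nabla f$ and $\nabla g$ are $M$-Lipschitz on $\mathbb R^d$, and $\|\nabla g\|\le L$ on $\mathcal X$.

**Assumption 2.** $g(x_0)\le-\alpha<0$.

**Optimality criteria and query complexity.** In the strongly convex case, the goal is a feasible $x$ with $f(x)-\min_{\mathcal X}f\le\varepsilon$. In the non-convex case, it is an *$\varepsilon$-KKT point*: a pair $x\in\mathcal X$, $\lambda\ge0$ with

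$$\|\nabla_x\mathcal L(x,\lambda)\|\le\varepsilon,\qquad-\lambda g(x)\le\varepsilon.$$

A run *succeeds* if all queries are feasible and the output meets the goal. Let $\mathcal N(\varepsilon,V,\delta)$ be the least $N$ for which some randomized method, limited to $N$ queries of which at most $V$ are readings, succeeds with probability at least $1-\delta$ on every instance in every dimension. We allow $0\le\delta\le1/10$ and set $\ln(1/0)=\infty$.

Hidden constants depend only on the parameters in the assumptions, unless stated otherwise. The accuracy $\varepsilon$ is below a threshold depending on the same parameters. Upper bounds hold for all parameter values. Lower bounds are proved for fixed numerical values, and hence for every larger class.

## 3 Preliminaries

**Dead reckoning.** Let $\hat g$ estimate $g(x)$. When moving from $x$ to $x+z$, we draw a fresh uniform $U\in[0,1]$ and update

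$$\hat g\leftarrow\hat g+\langle\nabla g(x+Uz),z\rangle.\tag{1}$$

This is stratified Monte Carlo integration. The same identity is applied to objectives by Zhang et al. (2020) and Cutkosky et al. (2023).

**Lemma 3.** *Start with $\hat g=g(x)$ and make adaptively chosen moves of length at most $h$. With probability at least $1-\delta$, as long as the total length is at most $\ell$,*

$$|\hat g-g(x)|\le M\min\Big\{\ell h,\sqrt{2\ell h^3\ln(2/\delta)}\Big\}.$$

*The bound $M\ell h$ holds for all values of the variables $U$.*

**Proof.** The error $\zeta_i$ added by move $z_i$ has conditional mean zero, and $|\zeta_i|\le M\|z_i\|^2$. The first bound follows from $\sum\|z_i\|^2\le\ell h$. For every real $a$, the process $\exp(a\sum\zeta_i-\frac{a^2M^2}2\sum\|z_i\|^4)$ is a supermartingale. Since $\sum\|z_i\|^4\le\ell h^3$, its maximal inequality gives the second bound. ∎

**Hidden increments.** For an interval $I$, called a *cell*, define

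$$\phi_I(r)=\int_{-\infty}^r\operatorname{dist}(s,\mathbb R\setminus I)\,ds.$$

This function rises from $0$ to $|I|^2/4$ across $I$. Its derivative is $1$-Lipschitz, is at most $|I|/2$, and vanishes outside the interior of $I$. Following Bakhvalov (1959), we add such functions to the constraint with independent uniform signs.

**Lemma 4.** *Let $S$ be a sum of $k$ independent uniform signs. Each value of $S$ has probability at most $1/\sqrt k$. For every integer $1\le b\le k$,*

$$\mathbb P\big(S\ge\sqrt{bk/8}\big)\ge11^{-b}.$$

**Proof.** The first claim is the usual bound on the central binomial coefficient. A sum $S'$ of $n$ signs is symmetric and has $\mathbb ES'^4\le3n^2$. The Paley–Zygmund inequality therefore gives $\mathbb P(S'\ge\sqrt n/2)\ge3/32>1/11$. Apply this to each block in a partition of the signs into $b$ blocks of size at least $k/(2b)$. ∎

## 4 Strongly-Convex Problem

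**Assumption 5.** $f$ is $\mu$-strongly convex, $g$ is convex, and $f(x_0)-\min_{\mathbb R^d}f\le\Delta$.

We keep the initialization, dual steps and safety balls of SCSA, and replace most of its readings by dead reckoning. After a reading at constraint margin $e$, the remaining path has length $O(e)$. Integrating along it with $n$ queries has error $O(e^2/n)$. Hence the margin at which the next reading is needed falls quadratically.

Write $x_\lambda=\arg\min_x\mathcal L(x,\lambda)$, and set

$$\check\lambda=\Delta/\alpha,\qquad H=M(1+\check\lambda),\qquad\gamma=\mu/(2L^2),\qquad\eta=\varepsilon^2.$$

Let $e_k=\tau^{2^k-1}$ for $0\le k\le V$, where $\tau<1$ is chosen so that $e_V=\varepsilon/(6\check\lambda)$. To *carry* $\hat g$ along a segment with mesh $h$, split the segment into the fewest equal moves of length at most $h$ and apply (1).

> **Algorithm 1: SCSA with $V$ readings and meshes $h_1,\dots,h_V$**
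>
> *Preliminary step.* Read $\hat g\leftarrow g(x_0)$ and set $\lambda\leftarrow\check\lambda$. Run gradient descent on $\mathcal L(\cdot,\lambda)$ to get $x$ within $\eta$ of $x_\lambda$. Carry $\hat g$ along $[x_0,x]$ with mesh $h_1$.
>
> For phases $k=1,\dots,V$:
>
> 1. If $k>1$, read $\hat g\leftarrow g(x)$.
> 2. While $\lambda>0$ and $u:=-\hat g-e_k\ge e_k$:
>    - Set $\lambda\leftarrow(\lambda-\gamma u)_+$.
>    - Run gradient descent on $\mathcal L(\cdot,\lambda)$, projected onto the ball of radius $u/L$ about $x$, to get $x'$ within $\eta$ of $x_\lambda$.
>    - Carry $\hat g$ along $[x,x']$ with mesh $h_k$, and set $x\leftarrow x'$.
>
> *Output:* $x$.

Each inner run makes $O(\log\frac1\varepsilon)$ steps with step size $1/H$. The preliminary segment counts as part of phase 1.

### 4.1 Safety

**Lemma 6.** *Under Assumptions 1, 2 and 5, there is a constant $C_1$ with the following property. As long as every loop test in each phase $k$ has $|\hat g-g(x)|\le e_k$:*

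- *all queries are feasible;*
- *the total number of dual steps is $O(\log\frac1\varepsilon)$;*
- *the segments of phase $k$ have total length at most $C_1e_{k-1}$.*

*If this holds until the end, the output is $\varepsilon$-optimal.*

The proof is in Appendix A.

### 4.2 Query complexity

**Theorem 7.** *Under Assumptions 1, 2 and 5, let*

$$E=\varepsilon^{-1/(2^V-1)},\qquad Q=\min\{E,\;E^{2/3}\ln^{1/3}(1/\delta)\}.$$

*Then*

$$\Omega(Q/V^5)\le\mathcal N(\varepsilon,V,\delta)\le O\big(V^2Q+\log^2(1/\varepsilon)\big).$$

*In particular, $\mathcal N=\Theta(Q)$ for fixed $V$, with constants depending on $V$. The lower bound holds already for $d=1$.*

**Proof.** Run Algorithm 1 with $h_k=C_1e_{k-1}/n$, and apply Lemma 3 to each phase with failure probability $\delta/V$. The error bound in phase $k$ is

$$MC_1^2e_{k-1}^2\min\Big\{n^{-1},\;n^{-3/2}\sqrt{2\ln(2V/\delta)}\Big\}.$$

Since $1/\tau=O(E)$, some $n=O(VQ)$ makes this at most $\tau e_{k-1}^2=e_k$.

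Now argue by induction over segments. Valid estimates so far keep the next segment within the length bound of Lemma 6. Lemma 3 then makes the estimate at its end valid. Readings and integration use $O(Vn+\log\frac1\varepsilon)$ queries, and the inner runs use $O(\log^2\frac1\varepsilon)$. On the failure event, we cut the run off at this budget.

The lower bound hides random increments at $V$ scales and shows that each reading gains at most one scale. It is proved in Appendix B. ∎

**Corollary 8.** *Under the same assumptions, for a sufficiently large constant $C$, the least $V$ with $\mathcal N(\varepsilon,V,\delta)\le C\ln^2(1/\varepsilon)$ is*

$$\log_2\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}+O(1).$$

**Proof.** The least $V$ with $E\le\ln(1/\varepsilon)$ has this form and suffices by the upper bound. If a smaller $V$ suffices, the lower bound gives $E^{2/3}\le Q=O(V^5\ln^2\frac1\varepsilon)$. Taking logarithms yields $\ln(1/\varepsilon)/(2^V-1)=O(\ln\ln\frac1\varepsilon)$. ∎

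## 5 Non-convex Case

We use the extended Mangasarian–Fromovitz condition of Usmanova and Levy (2025), together with a bound on $\nabla f$ near the boundary.

**Assumption 9.** $f(x_0)-\inf_{\mathcal X}f\le\Delta$. There are $\theta,\nu>0$ such that $\|\nabla g(x)\|\ge\nu$ and $\|\nabla f(x)\|\le L$ whenever $-\theta\le g(x)\le0$.

Our method takes trust-region steps on an exact penalty, in the manner of Cartis et al. (2011). It applies the penalty to the estimate $\hat g$, shifted by a margin $m$. For a step radius $s$, set

$$\Lambda=1+8L/\nu,\qquad m=\varepsilon/(4\Lambda),\qquad T=\lceil4\Delta/(s\varepsilon)\rceil+1.$$

> **Algorithm 2: Safe primal-dual steps with dead reckoning**
>
> Start at $x=x_0$. For $t=0,\dots,T-1$:
>
> 1. If $t$ is a multiple of $\lceil T/V\rceil$, read $\hat g\leftarrow g(x)$.
> 2. Set $G_f=\nabla f(x)$, $G_g=\nabla g(x)$ and $v=\hat g+m$. Find a saddle point $(z,\lambda)$ of
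> $$\min_{\|z\|\le s}\ \max_{0\le\lambda\le\Lambda}\ \langle G_f,z\rangle+\lambda(v+\langle G_g,z\rangle).$$
> 3. Set $D=\Lambda v_+-\lambda v+s\|G_f+\lambda G_g\|$. If $D\le s\varepsilon/2$, stop and output $(x,\lambda)$.
> 4. Update $\hat g$ by (1), and set $x\leftarrow x+z$.

The next lemma allows inexact gradients, for use in Section 6.

**Lemma 10.** *Let Assumptions 1, 2 and 9 hold, and let $s\le\varepsilon/(28\Lambda M)$. Suppose every gradient used is within $Ms$ of the true one, and $|\hat g-g(x)|\le m/4$ at every execution of Step 2. Suppose also that the readings are exact or $V=1$. Then Algorithm 2 queries only feasible points and outputs an $\varepsilon$-KKT point.*

The proof is in Appendix C. We can now state the main result.

**Theorem 11.** *Under Assumptions 1, 2 and 9, uniformly over $V\ge1$ and $0\le\delta\le1/10$,*

$$\mathcal N(\varepsilon,V,\delta)=\Theta\Big(\frac{1+W}{\varepsilon^2}\Big),\qquad W=\min\Big\{\frac1{V\varepsilon},\Big(\frac{\ln(1/\delta)}V\Big)^{1/3}\Big\}.$$

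*For $\delta=0$, a deterministic method attains the upper bound.*

**Proof.** Run Algorithm 2 with $s=c\varepsilon/(1+W)$ for a small constant $c$. An estimate used in Step 2 has been carried through fewer than $T/V$ moves. Their total length is at most $\ell=5\Delta/(V\varepsilon)$. By Lemma 3 and a union bound, with probability at least $1-\delta$ all errors are at most

$$M\min\Big\{\frac{5\Delta s}{V\varepsilon},\sqrt{\frac{10\Delta s^3\ln(2V/\delta)}{V\varepsilon}}\Big\}\le\frac m4.$$

The last inequality uses $\ln(2V)\le V$. Lemma 10 applies, and there are $O(T)=O((1+W)/\varepsilon^2)$ queries. For $\delta=0$, take $U=0$ in (1).

The lower bound is proved in Appendix D. In outline, the method must pass $2V+1$ gates, at distances of order $1/(V\varepsilon)$ from one another. Some passage between gates contains no reading and at most $N/V$ queries. Along that passage the constraint has $K\asymp N/V$ random increments, each of size about $(N\varepsilon)^{-2}$, and half of them remain unseen. With probability above $\delta$, they add up to order

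$$(N\varepsilon)^{-2}\min\big\{K,\sqrt{K\ln(1/\delta)}\big\}.$$

Opening the next gate safely requires this quantity to be $O(\varepsilon)$, which gives $N=\Omega(W/\varepsilon^2)$. ∎

## 6 Extension to Noisy Feedback

Suppose measurements have fresh mean-zero errors $\zeta$ with $\mathbb E\exp(\|\zeta\|^2/\varsigma^2)\le e$. Here $\varsigma=\sigma$ for values and $\varsigma=\hat\sigma$ for gradients. For sub-Gaussian feedback, Usmanova and Levy (2025) give the non-convex bound $\tilde O(\varepsilon^{-6})$.

**Corollary 12.** *Let Assumptions 1, 2 and 9 hold, and let $0<\delta\le1/10$. A mini-batch version of Algorithm 2 succeeds with probability at least $1-\delta$ using $\tilde O(\varepsilon^{-2}+\hat\sigma^2\varepsilon^{-4})$ gradient samples and $\tilde O(1+\sigma^2\varepsilon^{-2})$ value samples. All value samples are taken at $x_0$. Here $\tilde O$ hides powers of $\ln(1/(\varepsilon\delta))$.*

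**Proof.** We use the following bound of Juditsky and Nemirovski (2008). Euclidean martingale differences that conditionally satisfy the moment bound above with constants $\varsigma_i$ obey

$$\mathbb P\Big(\big\|\textstyle\sum\zeta_i\big\|\ge\sqrt2(1+a)\sqrt{\sum\varsigma_i^2}\Big)\le e^{-a^2/3}\qquad(a\ge0).$$

Take $V=1$, $s=c\varepsilon/\ln^{1/3}(1/\delta)$ and $B=C\ln(T/\delta)$, with $c$ small and $C$ large. Average $\lceil1+B\hat\sigma^2/(Ms)^2\rceil$ samples for each gradient and $\lceil1+B\sigma^2/m^2\rceil$ samples for $g(x_0)$.

By a union bound, the following hold with probability at least $1-\delta/2$. All gradient errors are at most $Ms$. The initial value error is at most $m/12$. The accumulated effect of gradient noise in (1) never exceeds $Ms^2\sqrt T\le m/12$. Lemma 3 bounds the remaining integration error by $m/12$ with probability at least $1-\delta/2$. Now apply Lemma 10. ∎

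## Appendix A. Proof of Lemma 6

The argument follows the analysis of SCSA and adds a bound on the remaining path length.

**Initialization.** If $\mathcal L(x,\check\lambda)\le\mathcal L(x_0,\check\lambda)$, then $g(x)\le g(x_0)+\Delta/\check\lambda\le0$ (Usmanova and Levy, 2025, Lemma 9). So the preliminary iterates and $x_{\check\lambda}$ are feasible. For $0\le\lambda\le\check\lambda$, strong convexity gives

$$\|x_\lambda-x_0\|\le R:=(\sqrt{2M\Delta}+\check\lambda L)/\mu.$$

**The Lagrangian path.** Let $0\le\lambda'<\lambda\le\check\lambda$. Since $\nabla_x\mathcal L(x_\lambda,\lambda')=-(\lambda-\lambda')\nabla g(x_\lambda)$,

$$\mu\|x_\lambda-x_{\lambda'}\|\le(\lambda-\lambda')\|\nabla g(x_\lambda)\|\le H\|x_\lambda-x_{\lambda'}\|.\tag{2}$$

Adding the strong convexity inequalities at the two minimizers gives

$$(\lambda-\lambda')\big(g(x_{\lambda'})-g(x_\lambda)\big)\ge\mu\|x_\lambda-x_{\lambda'}\|^2.\tag{3}$$

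Let $\lambda^*$ be the least $\lambda\ge0$ for which $x_\lambda$ is feasible. For $\lambda\in[\lambda^*,\check\lambda]$, (2) and (3) imply

$$-g(x_\lambda)\ge\mu(\lambda-\lambda^*)\|\nabla g(x_\lambda)\|^2/H^2.$$

If $-g(x_\lambda)\le\alpha/2$, convexity gives $\|\nabla g(x_\lambda)\|\ge\alpha/(2R)$. Otherwise we use $\lambda-\lambda^*\le\check\lambda$. In both cases,

$$\lambda-\lambda^*\le A\,(-g(x_\lambda)),\qquad A=\max\Big\{\frac{4R^2H^2}{\mu\alpha^2},\frac{2\check\lambda}\alpha\Big\}.\tag{4}$$

**Safety.** We maintain that $x\in\mathcal X$, $\|x-x_\lambda\|\le\eta$ and $\lambda\ge\lambda^*$. At a loop test, $u\le-g(x)\le u+2e_k$. If the loop is entered, the ball of radius $u/L$ about $x$ is therefore feasible, by Assumption 1.

For small $\varepsilon$ we have $2L\eta\le e_V\le u$. By (2), the new multiplier $\lambda^+$ satisfies

$$\|x_{\lambda^+}-x\|\le\eta+u/(2L)\le u/L.$$

Hence $x_{\lambda^+}$ lies in the ball, and $\lambda^+\ge\lambda^*$. Projected gradient descent contracts the distance to $x_{\lambda^+}$ by a factor $1-\mu/H$ per step, which restores the invariant. All integration points are feasible because $\mathcal X$ is convex.

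**Number of dual steps.** When the loop is entered, $-g(x_\lambda)\le3u+L\eta\le4u$. By (4), a step that does not end at zero shrinks $\lambda-\lambda^*$ by a factor $1-\gamma/(4A)$ or better. Such a step also requires $\lambda-\lambda^*\ge\gamma e_V$. So there are at most $T_1=O(\log\frac1\varepsilon)$ dual steps.

**Length and accuracy.** By (2), the segments remaining at multiplier $\lambda$ have total length at most $(L/\mu)(\lambda-\lambda^*)+2\eta T_1$. Moreover, $2\eta T_1\le e_V$ for small $\varepsilon$. Phase 1, including the preliminary segment, thus has length $O(1)=O(e_0)$.

At the end of phase $k$, either $\lambda=0$ or $-g(x)<3e_k$. By (4), $\lambda-\lambda^*\le4Ae_k$, so the next phase has length $O(e_k)$. At the end of phase $V$, weak duality gives

$$f(x)-\min_{\mathcal X}f\le\mathcal L(x,\lambda)-\mathcal L(x_\lambda,\lambda)-\lambda g(x)\le H\eta^2/2+3\check\lambda e_V\le\varepsilon.\qquad∎$$

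## Appendix B. Proof of the Lower Bound in Theorem 7

Take a method with $N$ queries and $V$ readings that succeeds with probability at least $1-\delta$. Put $n=N+16V^2$. For a number $t\in(0,n]$ chosen below, define

$$r_1=1,\qquad h_k=\frac{r_k}{24n},\qquad r_{k+1}=\frac{th_k^2}{4V}=qr_k^2,\qquad q=\frac t{2304Vn^2}.$$

Then $r_{k+1}\le r_k/2$ and $r_{V+1}=q^{2^V-1}$.

**Instances.** Let $\mathcal I_k$ be the cells of the grid $h_k\mathbb Z$ contained in $[0,1]$. With independent uniform signs $\xi_{k,I}$, set $x_0=0$ and

$$f(x)=\frac{(x-2)^2}2,\qquad g(x)=-1+x+\frac{x^2}2+\frac1V\sum_{k=1}^V\sum_{I\in\mathcal I_k}\xi_{k,I}\phi_I(x).$$

The last term has a $1$-Lipschitz derivative and vanishes for $x\le0$. So $g$ is convex, $1\le g'\le3$ on $[0,1]$, and $\mathcal X\subset[-3,1]$. The assumptions hold with $\mu=\alpha=1$, $M=\Delta=2$ and $L=3$. The solution $x^*$ is the positive root of $g$, and every feasible $x$ satisfies

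$$f(x)-f(x^*)\ge x^*-x\ge-g(x)/3.$$

Negative queries reveal nothing, so we may assume that all queries and the output are nonnegative. By adding readings at the output, we may also assume there are exactly $V$ readings, at $a_1=0,a_2,\dots,a_V$. Let $a_{V+1}$ be the output. There are at most $n$ queries.

**Some reading must gain more than one scale.** Suppose $3\varepsilon<r_{V+1}$. On a successful run, there is a first $k\ge1$ with $g(a_{k+1})>-r_{k+1}$. Then $g(a_j)\le-r_k$ for all $j\le k$. Since $1\le g'\le3$, the event

$$A_k=\Big\{\max_{j\le k}a_j+4nh_k\le a_{k+1}\le1\Big\}$$

occurs.

On $A_k$, at least $2n$ cells of $\mathcal I_k$ lie between $\max_{j\le k}a_j$ and $a_{k+1}$. Select the first $n$ of them whose interiors contain no earlier query, and let $S$ be the sum of their signs. Changing these signs changes no earlier answer. It therefore changes neither $a_{k+1}$ nor the selection. Conditionally on $A_k$, we thus have

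$$g(a_{k+1})=\frac{r_{k+1}}t(Z+S),$$

where $S$ is a sum of $n$ uniform signs independent of $Z$. Since success has probability at least $0.9$, some $k$ satisfies

$$\mathbb P(A_k,\ -t<Z+S\le0)\ge0.9/V.\tag{5}$$

**Contradiction.** Let $b=\min\{n,\lfloor\frac13\ln(1/\delta)\rfloor\}$.

*Case $b<80V$.* Choose $t=\sqrt n/(2V)$. The interval in (5) contains at most $t/2+1$ possible values of $S$. By Lemma 4, the probability in (5) is at most $1/(2V)$, a contradiction.

*Case $b\ge80V$.* Choose $t=\sqrt{bn/32}$. Chebyshev's inequality gives $\mathbb P(S\ge t\mid A_k)\le0.4/V$. Hence (5) implies $\mathbb P(A_k,\ Z>-2t)\ge1/(2V)$. By Lemma 4, $S\ge2t$ has conditional probability at least $11^{-b}$. So $a_{k+1}$ is infeasible with probability at least

$$11^{-b}/(2V)>e^{-3b}\ge\delta,$$

again a contradiction.

With these choices of $t$, we conclude that $r_{V+1}\le3\varepsilon$, and so $q\le3/E$. In both cases $t=\Omega\big(V^{-3/2}\sqrt{n\min\{n,\ln(1/\delta)\}}\big)$. Therefore

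$$\min\big\{n^{-1},\;n^{-3/2}\sqrt{\ln(1/\delta)}\big\}=O(V^{5/2}/E).$$

This gives $n=\Omega(Q/V^{5/2})$. Since $n\le17V^2N$, the bound follows. ∎

## Appendix C. Proof of Lemma 10

**Safety.** We show by induction that $g(x)\le-m/2$ at every iterate. Smoothness and the bound on gradient errors give

$$g(x+z)\le g(x)+\langle G_g,z\rangle+\tfrac32Ms^2.$$

If $v+\langle G_g,z\rangle\le0$, the right side is at most $-\frac34m+\frac32Ms^2\le-m/2$.

Otherwise $\lambda=\Lambda$, and

$$g(x)\ge-\tfrac54m-(L+Ms)s\ge-\theta.$$

Assumption 9 then gives $\|G_g\|\ge\nu/2$ and $\|G_f\|\le2L\le\Lambda\|G_g\|/2$. Consequently,

$$z=-s\frac{G_f+\Lambda G_g}{\|G_f+\Lambda G_g\|},\qquad\langle G_g,z\rangle\le-\frac{s\|G_g\|}3\le-\frac{s\nu}6,$$

so $g(x+z)\le g(x)$. In both cases, $g\le-m/2+Ms^2/8<0$ on the whole segment. This covers the query in (1).

**Stopping criterion.** Since $\Lambda v_+-\lambda v\ge0$, stopping implies $\|G_f+\lambda G_g\|\le\varepsilon/2$ and $-\lambda v\le s\varepsilon/2$. Thus

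$$\|\nabla_x\mathcal L(x,\lambda)\|\le\frac\varepsilon2+(1+\Lambda)Ms\le\varepsilon,\qquad-\lambda g(x)\le\frac{s\varepsilon}2+\frac54\Lambda m\le\varepsilon.$$

**Number of steps.** Let $P=f(x)+\Lambda(\hat g+m)_+$. Initially $P=f(x_0)$, and always $P\ge\inf_{\mathcal X}f$. The saddle value in Step 2 is

$$\langle G_f,z\rangle+\Lambda(v+\langle G_g,z\rangle)_+=\lambda v-s\|G_f+\lambda G_g\|=\Lambda v_+-D.$$

The gradient used in (1) is within $3Ms$ of $G_g$. A move therefore changes $P$ by at most $-D+(\frac32+3\Lambda)Ms^2$.

A move changes $\hat g-g(x)$ by at most $2Ms^2$. So the corrections at later readings increase $P$ by at most $2\Lambda Ms^2$ per move. Including these corrections, each move decreases $P$ by at least

$$s\varepsilon/2-7\Lambda Ms^2\ge s\varepsilon/4.$$

There are at most $4\Delta/(s\varepsilon)\le T-1$ moves, so the algorithm stops in Step 3. ∎

## Appendix D. Proof of the Lower Bound in Theorem 11

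Carmon et al. (2020, Theorem 2) prove the following. For functions with $M$-Lipschitz gradient and initial gap at most $\Delta$, in sufficiently high dimension, a randomized method needs $\Omega(M\Delta/\varepsilon^2)$ queries to find $\|\nabla f\|\le\varepsilon$ with probability $1/2$. Taking $g\equiv-1/2$ gives $\mathcal N=\Omega(\varepsilon^{-2})$.

Set $\omega=c_0W$ for a small absolute constant $c_0$. It remains to treat the case in which $\omega$ exceeds a large absolute constant. Define

$$J=2V+1,\qquad h=\frac\varepsilon\omega,\qquad K=\Big\lceil\frac\omega{4J\varepsilon^2}\Big\rceil,\qquad\ell=4Kh,\qquad\varrho=\frac\ell\varepsilon.$$

Since $\omega\le c_0/(V\varepsilon)$,

$$1\le\frac1{J\varepsilon}\le\ell\le\frac2{J\varepsilon},\qquad JK\le\frac\omega{2\varepsilon^2}.\tag{6}$$

We show that no method with $N\le VK/2$ succeeds with probability $1-\delta$. This suffices, because $VK/2\ge\omega/(24\varepsilon^2)$.

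### D.1 The instances

The objective is a variant of the chain of Carmon et al. (2020), with gates added. Hiding its directions by a random rotation is standard (Woodworth and Srebro, 2016). Smooth cutoffs on the tail of a chain also appear in Arjevani et al. (2023).

Write $x=(w,y)\in\mathbb R^{d-1}\times\mathbb R$, with $x_0=0$. Let $u_1,\dots,u_J$ be a uniformly random orthonormal family in $\mathbb R^{d-1}$. Put

$$w_0=\ell,\qquad w_j=\langle u_j,w\rangle,\qquad\rho_j=\sum_{i=j}^J(|w_i|-\varepsilon)_+^2,\qquad\rho_{J+1}=0.$$

Fix a smooth, odd, nondecreasing function $\psi$ that equals $0$ on $[0,\frac12]$ and $1$ on $[1,\infty)$. Then $|\psi|$ and $\chi=1-|\psi|$ are smooth.

Split $[\ell/4,\ell/2]$ into cells $I_1,\dots,I_K$ of length $h$. With independent uniform signs $\xi_{j,i}$, let $\pi_j=\sum_i\xi_{j,i}\phi_{I_i}$. The constraint is $g=g_0+p$, where

$$g_0=\tfrac12\big(y^2+(\|w\|-\varrho)_+^2-1\big),\qquad p=\sum_{j=1}^J\pi_j(|w_j|)\,\chi(64\rho_{j+1}/\ell^2).$$

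The objective is

$$f=-y-20\varepsilon\ell\sum_{j=1}^J\Big[\psi\Big(\frac{w_j}\ell\Big)+(1-\Gamma_j)\,|\psi|\Big(\frac{w_{j-1}}\ell\Big)\tanh\Big(\frac{w_j}\ell\Big)\Big],$$

with gates

$$\Gamma_j=|\psi|\Big(\frac{g_0}{8\varepsilon}\Big)\,\chi\Big(\frac{\rho_j}{\varepsilon^2}\Big).$$

Note that $f$ does not depend on the signs.

**Lemma 13.** *Every such instance satisfies Assumptions 1, 2 and 9 with $\alpha=\nu=1/2$, $\theta=1/4$, and absolute constants $M,L,\Delta$. Moreover, $\|\nabla p\|\le\varepsilon$ and $\|\nabla f\|=1+O(\sqrt\varepsilon)$ everywhere.*

**Proof.** All the functions have locally Lipschitz gradients, so it suffices to bound second derivatives almost everywhere. We have $\|\nabla\rho_j\|=2\sqrt{\rho_j}$ and $\|\nabla^2\rho_j\|\le2$. Hence, for $a>0$, the derivatives of $\chi(\rho_j/a^2)$ of order $i\le2$ are $O(a^{-i})$.

*Constraint.* We have $|\pi_j''|\le1$, $|\pi_j'|\le h/2$ and $|\pi_j|\le h\ell/16\le1/24$. On the support of the $j$-th term of $p$,

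$$|w_j|\ge\ell/4,\qquad|w_i|\le\ell/8+\varepsilon<\ell/4\quad(i>j).$$

These supports are pairwise disjoint. Thus $|p|\le1/24$, $\|\nabla^2p\|=O(1)$, and $\|\nabla p\|=O(h)$. The last quantity is at most $\varepsilon$ because $\omega$ is large.

The function $g_0$ has a $1$-Lipschitz gradient, and $\|\nabla g_0\|^2=1+2g_0$. It follows that $\|\nabla g\|\le2$ on $\mathcal X$, and $\|\nabla g\|\ge1/2$ where $g\ge-1/4$. Also $g(0)=-1/2$.

*Objective.* By (6), $|f+y|\le80$. Since $|y|\le2$ on $\mathcal X$, the objective is bounded there by an absolute constant.

With all $\Gamma_j$ set to zero, $f+y$ has gradient of norm $O(\varepsilon\sqrt J)=O(\sqrt\varepsilon)$. Its Hessian in the coordinates $w_j$ is tridiagonal, with entries $O(\varepsilon/\ell)$.

The term containing $\Gamma_j$ is supported where $|w_{j-1}|\ge\ell/2$ and $|w_i|\le2\varepsilon$ for all $i\ge j$. These supports are again pairwise disjoint. There, the derivatives of $\varepsilon\ell\tanh(w_j/\ell)$ of order $i\le2$ are $O(\varepsilon^{2-i})$, and those of the other factors are $O(\varepsilon^{-i})$. So the gates add $O(\varepsilon)$ to the gradient and $O(1)$ to the Hessian. ∎

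Put $r=4\varepsilon/h^2=4\omega^2/\varepsilon$. Call the signs *balanced* if $|\sum_{i\le k}\xi_{j,i}|\le r$ for all $j,k$. Balanced signs give $|p|\le\varepsilon$ everywhere. By Kolmogorov's maximal inequality and (6),

$$\mathbb P(\text{not balanced})\le JK/r^2\le1/32.\tag{7}$$

**Lemma 14.** *If the signs are balanced, every $\varepsilon$-KKT point has $|w_J|\ge\ell$.*

**Proof.** At such a point, $0.9\le\lambda\|\nabla g\|\le1.1$ and $\|\nabla g\|\le1.1$. Hence $\lambda\ge1/2$, and complementarity gives $g\ge-2\varepsilon$. Therefore $|g_0|\le3\varepsilon$. It follows that $\|\nabla g\|\ge0.9$, that $\lambda\le2$, and that all $\Gamma_j$ vanish near the point.

Suppose some $|w_j|<\ell$, and take the first such $j$. In the derivative of the sum defining $f$ along $u_j$, the contribution of $\psi(w_j/\ell)$ is nonnegative. It dominates the contribution of $|\psi|(w_j/\ell)\tanh(w_{j+1}/\ell)$, if that term is present. Since $|\psi|(w_{j-1}/\ell)=1$,

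$$\langle\nabla f,u_j\rangle\le-20\varepsilon\tanh'(1)\le-8\varepsilon.$$

On the other hand, $|\langle\nabla g,u_j\rangle|\le1.1\,\ell/\varrho+\varepsilon\le3\varepsilon$. So $\|\nabla_x\mathcal L\|\ge2\varepsilon$, a contradiction. ∎

### D.2 The gates must be opened in order

Points with $\|w\|>\varrho+2$ are infeasible for every instance, so we may assume the method never uses them. Treat its output as a final submitted point.

We define a *staged run* with a counter, initially $0$. Suppose the counter is $j<J$, and the method submits a point with

$$|w_j|>\ell/2\qquad\text{and}\qquad g_0>-8\varepsilon.\tag{8}$$

Then this point *opens gate $j+1$*, and the counter increases by one. Each query is answered after this update, using the formulas for $f$ and $p$ with $w_i$ replaced by $0$ for all $i$ above the counter. The function $g_0$ is unchanged. *Stage $j$* consists of the queries answered with counter $j$.

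Let $G$ be the event that, for every $j$, each point submitted while the counter is $j$ has $|w_i|<\varepsilon$ for all $i>j$. At such a submission, the run has used only $u_1,\dots,u_j$. Each later $u_i$ is therefore conditionally uniform on the unit sphere of their orthogonal complement. Markov's inequality gives

$$\mathbb P(G^c)\le\frac{(N+1)J(\varrho+2)^2}{\varepsilon^2(d-1-J)},\tag{9}$$

which tends to zero as $d\to\infty$.

*On $G$, the staged run is the true run.* To see this, consider a point submitted with counter $j$. Near it, the coordinates $w_i$ with $i>j$ affect no $\rho_k$, and the functions $\psi(w_i/\ell)$ and $\pi_i(|w_i|)$ vanish. Their only remaining occurrence is in

$$(1-\Gamma_{j+1})\,|\psi|(w_j/\ell)\tanh(w_{j+1}/\ell).$$

If (8) holds, the staged answer retains $w_{j+1}$. If (8) fails, one of the first two factors vanishes together with its gradient. In either case, the staged values and gradients are the true ones.

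### D.3 Some gate is opened unsafely

Call a stage $j\in\{1,\dots,2V\}$ *light* if gate $j+1$ is opened and the stage contains no reading and at most $K/2$ queries. Let $A$ be the event that a light stage exists.

Suppose the method succeeds, $G$ holds, and the signs are balanced. By Lemma 14, the counter is $J$ when the output is submitted. At least $V$ of the stages $1,\dots,2V$ contain no reading. One of them has at most $N/V\le K/2$ queries. Hence, by (7),

$$\mathbb P(A,\ \text{balanced})\ge0.9-1/32-\mathbb P(G^c).\tag{10}$$

On $A$, let $j$ be the first light stage. Stop the staged run when the point $x$ opening gate $j+1$ is submitted, before it is answered. Up to this moment, the signs $\xi_{j,\cdot}$ have entered the answers only through the numbers $\pi_j'(|w_j|)$ at the queries of stage $j$. Each such number involves at most one sign.

Let $S$ be the sum of the first $k=\lceil K/2\rceil$ signs not involved, and let $Z$ be the sum of the other signs $\xi_{j,i}$. Changing the selected signs changes neither the stopped run nor their selection. So, conditionally on $A$, the variable $S$ is a sum of $k$ uniform signs independent of $Z$.

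Balanced signs have $Z+S\ge-r$. Also $\mathbb P(S>r\mid A)\le K/r^2\le1/32$. For large $d$, (10) therefore gives

$$\mathbb P(A,\ Z\ge-2r)\ge1/2.$$

Set $b=\lceil102400\,J\omega^3\rceil$. For small enough $c_0$, the two terms in the definition of $W$ give, respectively,

$$b\le\frac\omega{8J\varepsilon^2}\le k\qquad\text{and}\qquad3b\le\ln(1/\delta).$$

Moreover, $\sqrt{bk/8}\ge40\omega^2/\varepsilon=10r$. By Lemma 4,

$$\mathbb P(A,\ Z+S\ge8r)\ge\tfrac12\,11^{-b}.$$

On this event and $G$, the true run submits $x$. At $x$ we have $|w_j|>\ell/2$ and $\rho_{j+1}=0$, so only the $j$-th term of $p$ contributes. By (8),

$$g(x)=g_0(x)+\frac{h^2}4(Z+S)>-8\varepsilon+8\varepsilon=0.$$

Choose $d$ so that the bound in (9) is at most $\frac14 11^{-b}$. The method then submits an infeasible point with probability at least

$$\tfrac14\,11^{-b}>e^{-3b}\ge\delta.$$

By Lemma 13, every instance in our distribution belongs to the class, so this contradicts the method's guarantee. Hence $N>VK/2=\Omega(W/\varepsilon^2)$. ∎
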